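\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{\indent\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\indent\sc Lemma}
\newtheorem{proposition}[theorem]{\indent\sc Proposition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bT}{\mathbb{T}}

\begin{document}

\title[Dynkin games under a restricted sector condition]{Dynkin games for Markov processes satisfying a restricted sector condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
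We consider Dynkin games with discount rate $\alpha>\alpha_0$ for a Hunt process whose semigroup has norm at most $e^{\alpha_0t}$ on $L^2$. For semi-Dirichlet forms, which satisfy the sector condition, the value of the game is known to solve a variational inequality with two obstacles. We prove this, together with the existence of a saddle point, assuming the sector inequality only for pairs of functions for which the integrand of the form is non-negative. Conversely, this restricted condition is necessary if the variational inequality is to be solvable, with a uniform energy bound, for all Borel obstacles that enclose a function of finite energy. For an $\alpha$-excessive reference measure it is equivalent to a bound on condenser capacities. A diffusion on the infinite-dimensional torus shows that it is strictly weaker than the sector condition.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}
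A Dynkin game is a zero-sum game in which each of two players chooses when to stop a given process \cite{D}. For symmetric Markov processes, Nagai \cite{N} identified the value of the optimal stopping problem with the solution of a variational inequality for the Dirichlet form. Zabczyk \cite{Z} did the same for the game; see also \cite{FM}. Ooi and Uemura \cite[Theorem 1.2]{OU} extended this to regular lower bounded semi-Dirichlet forms. Klimsiak \cite{K} allows nonlinear running payoffs and relates the game to stationary and evolutionary variational inequalities, again built on semi-Dirichlet forms.

No form is needed to obtain a value and a saddle point for payoffs that are sufficiently regular along the paths \cite{EP,K}. The sector condition is used to show that every function of finite energy is such a payoff, that the value has finite energy, and that it solves the variational inequality. In this paper we obtain these conclusions from a strictly weaker condition.

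We first describe the setting. Let $E$ be a locally compact separable metric space and $m$ a Radon measure on $E$ with full support. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(E;m)$, and $\|\cdot\|_1$ for the norm of $L^1(E;m)$. Let $X=(\{X_t\},\{\mathbb P_x\})$ be a Hunt process on $E$ with filtration $\{\cM_t\}$, Borel transition function $T_t$ and resolvent $R_\beta$. Functions on $E$ are set to $0$ at the cemetery $\partial$. Throughout the paper we assume that $T_t$ induces a strongly continuous semigroup on $L^2$ such that, for some $\alpha_0\ge0$,
\begin{equation}\label{eq:standing}
\|T_tu\|\le e^{\alpha_0t}\|u\|,\qquad t\ge0,\ u\in L^2.
\end{equation}
Let $L$ be its generator, fix $\alpha>\alpha_0$, and put, for $\beta>0$,
\[
A:=\alpha-L,\qquad P_\beta:=\beta R_{\alpha+\beta},\qquad A_\beta:=\beta(I-P_\beta)=AP_\beta .
\]
For $u,w\in L^2$ we define
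\[
[u]_\beta:=(A_\beta u,u)^{1/2},\qquad [u]:=\liminf_{\beta\to\infty}[u]_\beta,\qquad \cF:=\{u\in L^2:[u]<\infty\},
\]
and $\cE_\alpha(u,w):=\lim_{\beta\to\infty}(A_\beta u,w)$ whenever this limit exists in $\mathbb R$. For $f\in D(A)$ we have $\cE_\alpha(f,w)=(Af,w)$. If $X$ is associated with a lower bounded semi-Dirichlet form, these definitions give back its domain and the form $\cE_\alpha$ \cite[Theorem I.2.13]{MR}. In that case the sector condition holds: $|(Af,\phi)|\le K[f][\phi]$ for all $f\in D(A)$ and $\phi\in\cF$. We keep this inequality only when there is no cancellation in the integral $(Af,\phi)$.

\smallskip
\noindent(S) \emph{The restricted sector condition}: There exists $K\ge1$ such that
\[
(Af,\phi)\le K[f][\phi]\quad\text{for all }f\in D(A),\ \phi\in\cF\text{ with }\phi\,Af\ge0\ m\text{-a.e.}
\]

For disjoint Borel sets $B_1,B_0$ with $m(B_1)<\infty$, let $p_\beta\in L^2$ be the solution of $p_\beta=\one_{B_1}+\one_{(B_0\cup B_1)^c}P_\beta p_\beta$. It is the probability that the chain with kernel $P_\beta$ reaches $B_1$ before $B_0$. We define the condenser capacity by $\mathrm{Cap}(B_1,B_0):=\sup_\beta[p_\beta]_\beta^2$. The measure $m$ is \emph{$\alpha$-excessive} if $mP_\beta\le m$ for all $\beta$.

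A Borel set $N$ is \emph{properly exceptional} if $m(N)=0$ and, from any starting point outside $N$, almost surely neither $X_t$ nor $X_{t-}$ ever lies in $N$. By q.e.\ we mean outside such a set. For a Borel function $u$, put $Y^u_t:=e^{-\alpha t}u(X_t)$ and $Y^u_\infty:=0$. We call a real-valued $u$ \emph{$X$-regular} if, under $\mathbb P_x$ for q.e.\ $x$, the process $Y^u$ is right continuous, the family $\{Y^u_\tau\}$ over all stopping times is uniformly integrable, and $Y^u_{\tau_n}\to Y^u_\tau$ a.s.\ for stopping times $\tau_n\uparrow\tau\le\infty$.

Our first result contains the analytic part of the work.

\begin{theorem}\label{thm1}
The following conditions are equivalent.
\begin{enumerate}
\item Condition {\upshape(S)} holds.
\item For some $\delta\in(0,1)$ there exists $K_\delta$ such that
\begin{equation}\label{eq:delta}
|(Af,\phi)|\le K_\delta[f][\phi]+\delta\|\phi\,Af\|_1\quad\text{for all }f,\phi\in D(A).
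\end{equation}
\item For every $\delta\in(0,1)$ there exists $K_\delta$ such that \eqref{eq:delta} holds.
\end{enumerate}
If $m$ is $\alpha$-excessive, they are also equivalent to the following.
\begin{enumerate}[start=4]
\item There exists $\Lambda$ such that $\mathrm{Cap}(B_1,B_0)\le\Lambda[u]^2$ whenever $u\in\cF$, $u\ge1$ $m$-a.e.\ on $B_1$ and $u\le0$ $m$-a.e.\ on $B_0$.
\end{enumerate}
Under {\upshape(S)}, the limit $\cE_\alpha(u,u)$ exists for every $u\in\cF$, $(\cF,[\,\cdot\,])$ is a Hilbert space, $P_\beta u\to u$ in $\cF$ as $\beta\to\infty$, and
\begin{equation}\label{eq:quasi}
[f]^2+\|(u-f)Af\|_1\le C\bigl([u]^2+\|((u-f)Af)^-\|_1\bigr)
\end{equation}
for all $f\in D(A)$ and $u\in\cF$. The constants obtained depend only on those in the condition assumed and, in {\upshape(iii)}, on $\delta$.
\end{theorem}

For Borel functions $g,h:E\to[-\infty,\infty]$, let $\cK=\cK(g,h):=\{u\in\cF:g\le u\le h\ m\text{-a.e.}\}$. If $g$ and $h$ are $X$-regular, the payoff of the game for stopping times $\tau,\sigma$ is
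\[
J_x(\tau,\sigma):=\bE_x\bigl[\one_{\{\tau\le\sigma\}}Y^h_\tau+\one_{\{\tau>\sigma\}}Y^g_\sigma\bigr].
\]
The main theorem is the following.

\begin{theorem}\label{main}
$(1)$ Assume {\upshape(S)}. For all Borel $g,h$ with $\cK\ne\emptyset$, there is a unique $v\in\cK$ such that, for every $u\in\cK$, the limit $\cE_\alpha(v,u-v)$ exists and
\begin{equation}\label{eq:VI}
\cE_\alpha(v,u-v)\ge0.
\end{equation}
Moreover, for every $u\in\cK$ the limit $\cE_\alpha(u,u)$ exists and
\begin{equation}\label{eq:bound}
\cE_\alpha(v,v)\le C\,\cE_\alpha(u,u),
\end{equation}
where $C$ depends only on $K$.

$(2)$ Assume {\upshape(S)}. Every $u\in\cF$ has an $X$-regular version $\tilde u$. Let $g,h$ be $X$-regular with $\cK\neq\emptyset$, for instance the $X$-regular versions of any $g\le h$ in $\cF$. Put
\[
\hat\tau:=\inf\{t\ge0:\tilde v(X_t)=h(X_t)\},\qquad\hat\sigma:=\inf\{t\ge0:\tilde v(X_t)=g(X_t)\}.
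\]
Then there is a properly exceptional set $N$ such that, for $x\notin N$ and all stopping times $\tau,\sigma$,
\begin{equation}\label{eq:saddle}
J_x(\hat\tau,\sigma)\le\tilde v(x)=J_x(\hat\tau,\hat\sigma)\le J_x(\tau,\hat\sigma).
\end{equation}
In particular, $\tilde v(x)=\sup_\sigma\inf_\tau J_x(\tau,\sigma)=\inf_\tau\sup_\sigma J_x(\tau,\sigma)$ for $x\notin N$.

$(3)$ Conversely, if the conclusions of $(1)$ hold with one constant $C$ for all Borel $g,h$ with $\cK\neq\emptyset$, then {\upshape(S)} holds.
\end{theorem}

For a regular lower bounded semi-Dirichlet form, (S) is part of the sector condition and $\tilde u$ is the quasi-continuous version of $u$. Hence Theorem \ref{main} contains \cite[Theorem 1.2]{OU}. The extension is strict: Proposition \ref{torus} gives a diffusion on a compact connected space which satisfies (S), while the sector condition fails on every non-empty open set. This example is infinite-dimensional, and for L\'evy processes on $\mathbb R^d$ with Lebesgue measure the two conditions coincide. Part (3) shows that (S) is the exact hypothesis for part (1). We do not claim that (S) is needed for a particular pair of obstacles, or for the mere existence of a value.

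Two earlier results are related to Theorem \ref{thm1}. Vondra\v cek \cite{V} proved that a weak form of the sector condition is equivalent to an excessive domination principle; the one-obstacle estimate in Lemma \ref{Slemma}(2) is of this kind. Gaudilli\`ere and Landim \cite[Lemma 2.6]{GL} deduced a capacity bound like (iv) from the sector condition for Markov chains. Here we go from such bounds to the problem with two obstacles.

The proof in \cite{OU} uses the continuity of $\cE_\alpha$ on $\cF\times\cF$ for its a priori estimates, for the existence of $v$, and for passing to the limit. We do not have this continuity. Instead, we cover $\{g<h\}$ by sets on which a constant separates the obstacles, possibly after a Doob transform. On each set we prove a Caccioppoli-type inequality, with an equilibrium potential as the cut-off function. Summing these inequalities, and applying the result to obstacles that are close together, gives \eqref{eq:delta} and \eqref{eq:quasi}, which replace continuity. The summation of capacities over dyadic levels is modelled on Maz'ya's method \cite{M}. Penalization and the approximation of $\hat\tau,\hat\sigma$ by nearly optimal times are standard; see \cite{EP,FM,K}.

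Sections \ref{sec2} and \ref{sec3} prove Theorems \ref{thm1} and \ref{main}. Section \ref{sec4} contains the examples.

\section{Proof of Theorem 1.1}\label{sec2}
Relations between elements of $L^2$ are understood $m$-a.e., and $C$ may change from line to line. We put $[u]^*:=\limsup_{\beta\to\infty}[u]_\beta$. By \eqref{eq:standing}, the norm of $P_\beta$ is at most $\beta/(\beta+\alpha-\alpha_0)<1$. As $\beta\to\infty$, we have $P_\beta u\to u$ and $A_\beta f=P_\beta Af\to Af$ in $L^2$ for $u\in L^2$ and $f\in D(A)$. Since $AP_\beta u=\beta(u-P_\beta u)$,
\begin{equation}\label{eq:yosida}
[u]_\beta^2=[P_\beta u]^2+\beta\|u-P_\beta u\|^2 .
\end{equation}
It follows that $[u]^2\ge(\alpha-\alpha_0)\|u\|^2$. It also follows, on replacing $\phi$ by $P_\beta\phi$, that \eqref{eq:delta} extends to all $\phi\in\cF$ whenever it holds.

If $g^+,h^-\in L^2$ and $n,k\ge0$, the penalized equation
\begin{equation}\label{eq:pen}
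Af=n(g-f)^+-k(f-h)^+
\end{equation}
has a unique solution $f_{n,k}\in D(A)$, which increases in $n$ and decreases in $k$. Indeed, for any $\beta>n+k$ it is the fixed point of the order-preserving strict contraction $f\mapsto R_{\alpha+\beta}(\beta f+n(g-f)^+-k(f-h)^+)$ of $L^2$.

\subsection{Two obstacles for a single kernel}\label{single}
In this subsection $\mu$ is a $\sigma$-finite measure on $E$, $\sP$ is a sub-Markov kernel of norm less than $1$ on $L^2(\mu)$, and $\beta>0$. All constants are absolute. We give the missing mass of $\sP$ to $\partial$ and put
\[
\sA:=\beta(I-\sP),\qquad\sq(u):=(\sA u,u)_\mu\ge0,\qquad\Pi(dx,dy):=\beta\mu(dx)\sP(x,dy).
\]
The marginals of $\Pi$ do not charge $\mu$-null subsets of $E$, so we may change functions on such sets.

For $F=(F_i)\in L^2(\mu;\ell^2)$, expanding $\sq$ gives the following version of the IMS localization formula:
\begin{equation}\label{eq:IMS}
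\sum_i\sq(F_i)=\sq(|F|)+\iint\omega(F(x),F(y))\,d\Pi,\qquad\omega(a,b):=|a||b|-a\cdot b\ge0.
\end{equation}
For $a,b\neq0$ we have $\omega(a,b)=\frac12|a||b|\bigl|\frac a{|a|}-\frac b{|b|}\bigr|^2$, and
\begin{equation}\label{eq:det}
(a_1b_2-a_2b_1)^2\le2|a||b|\,\omega(a,b)\quad\text{for }a,b\in\mathbb R^2.
\end{equation}
By \eqref{eq:IMS}, $\sq(|u|)\le\sq(u)$, and hence $\sq(u^\pm)\le\sq(u)$. Since $\sP u^+\ge0\vee\sP u$, we also have Kato's inequality
\begin{equation}\label{eq:kato}
\sA u^+\le\one_{\{u>0\}}\sA u,\qquad\text{so that}\qquad\sq(u^+)\le(\sA u,u^+)_\mu .
\end{equation}

For disjoint $B_1,B_0$ with $\mu(B_1)<\infty$, the \emph{equilibrium potential} of $(B_1,B_0)$ is the solution $p\in L^2(\mu)$ of $p=\one_{B_1}+\one_{(B_0\cup B_1)^c}\sP p$. It satisfies $0\le p\le1$. Moreover, $\sA p\ge0$ on $B_1$, $\sA p\le0$ on $B_0$ and $\sA p=0$ elsewhere, so $\sq(p)=\int_{B_1}\sA p\,d\mu$.

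Fix $g\le h$ in $L^2(\mu)$. Put $r:=h-g$ and
\[
d(x,y):=|g(x)-g(y)|\vee|h(x)-h(y)|,\qquad\Gamma(U):=\iint_{U\times(E\cup\{\partial\})}d(x,y)^2\,d\Pi .
\]
We call $(x,y)\in E\times E$ a \emph{near pair} if $d(x,y)<r(x)/16$. For $Q=(\ell,c)$ with $\ell\in2^{\mathbb Z}$ and $c\in\ell\mathbb Z$, define the subsets of $E$
\[
B_Q:=\{c-g,\ h-c\in[2\ell,10\ell]\},\qquad U_Q:=\{c-g,\ h-c\in(\ell,11\ell)\}.
\]
They have finite measure, because $r>2\ell$ on $U_Q$.

\begin{lemma}\label{partition}
$(1)$ Each point lies in at most $40$ of the sets $U_Q$. Each near pair lies in some $B_Q\times B_Q$; in particular the $B_Q$ cover $\{r>0\}$. For all other pairs, $r(x)r(y)\le288\,d(x,y)^2$.

$(2)$ There are functions $\Phi_Q\ge0$, depending only on $g$ and $h$, such that $\Phi_Q\ge\ell/2$ on $B_Q$, $\Phi_Q=0$ off $U_Q$, and $\sum_Q\sq(\Phi_Q)\le\sq(r)+C\Gamma(E)$.
\end{lemma}

\begin{proof}
(1) On $U_Q$ we have $r/22<\ell<r/2$. This leaves at most four values of $\ell$, and at most ten values of $c$ for each. For a near pair, choose $\ell$ with $8\ell\le r(x)<16\ell$, and $c$ within $\ell/2$ of $(g(x)+h(x))/2$. Then $c-g(x)$ and $h(x)-c$ lie in $[3\ell,9\ell]$ and $d(x,y)<\ell$, so $x,y\in B_Q$. For other pairs, $r(x)\le16d$ and $r(y)\le r(x)+2d\le18d$.

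(2) Let $\psi$ be the piecewise linear function which is $1$ on $[2,10]$ and $0$ off $(1,11)$. Put $\eta_Q:=\psi((c-g)/\ell)\,\psi((h-c)/\ell)$ and $\eta:=(\eta_Q)_Q$. By (1), $1\le|\eta|\le7$ on $\{r>0\}$. Let $\Phi:=r\eta/|\eta|$ there and $\Phi:=0$ elsewhere. On $B_Q$ we have $\Phi_Q\ge4\ell/7$.

For a near pair, $|r(y)-r(x)|\le r(x)/8$. At most $80$ indices $Q$ contribute to $\eta(x)-\eta(y)$, and each of them has $\ell\ge r(x)/26$. Hence $|\eta(x)-\eta(y)|\le Cd/r(x)$ and $\omega(\Phi(x),\Phi(y))\le Cd^2$. For other pairs the last bound follows from (1). Now apply \eqref{eq:IMS} with $|\Phi|=r$.
\end{proof}

\begin{lemma}\label{cacc}
Let $g\le w\le h$, $\one_{B_Q}\le p\le\one_{U_Q}$ and $s=\pm1$. Put
\[
\zeta_s:=\bigl(\min\{s(w-c),22\ell\}-22\ell(1-p)\bigr)^+ .
\]
Then $\zeta_s\le\min\{11\ell,22\ell p\}$, and $\zeta_s=(s(w-c))^+$ on $B_Q$. We have $w>g$ on $\{\zeta_1>0\}$ and $w<h$ on $\{\zeta_{-1}>0\}$. Moreover,
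\begin{equation}\label{eq:cacc}
\sq(\zeta_s)-s(\sA w,\zeta_s)_\mu\le22\ell\,(\sA p,\zeta_s)_\mu+\Gamma(U_Q).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $\zeta_s\le22\ell p$, also at $\partial$. If $\zeta_s(x)>0$, then $x\in U_Q$, so $g(x)<c<h(x)$ and $\zeta_s(x)\le s(w(x)-c)<11\ell$. This gives the pointwise assertions. For such $x$ and any $y\in E\cup\{\partial\}$,
\[
\zeta_s(x)-\zeta_s(y)\le s(w(x)-w(y))+22\ell(p(x)-p(y))+(s(w(y)-c)-22\ell)^+ .
\]
Since $g(y)\le w(y)\le h(y)$, we have $|w(y)-c|\le11\ell+d$. The last term is therefore at most $(d-11\ell)^+\le d^2/(11\ell)$. Multiplying by $\zeta_s(x)$ and integrating against $\Pi$ gives \eqref{eq:cacc}.
\end{proof}

\begin{lemma}\label{sum}
Let $w\in L^2(\mu)$ be the solution of $w=g\vee(\sP w\wedge h)$, and let $p_Q$ be the equilibrium potential of $(B_Q,E\setminus U_Q)$. Then
\[
\sq(w)+\int r|\sA w|\,d\mu\le C\Bigl(\sq(g)+\sq(h)+\Gamma(E)+\sum_Q\ell^2\sq(p_Q)\Bigr).
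\]
\end{lemma}

\begin{proof}
The solution exists and is unique by the contraction principle. It equals $g$ where $\sA w>0$ and $h$ where $\sA w<0$. Put $a_Q:=\ell^2\sq(p_Q)+\Gamma(U_Q)$, and note that $\sum_Q\Gamma(U_Q)\le40\,\Gamma(E)$. Apply Lemma \ref{cacc} with $p=p_Q$. Since $(\sA p_Q,\zeta_s)_\mu\le11\ell\,\sq(p_Q)$, we get
\[
\sq(\zeta_s)+\int\zeta_s|\sA w|\,d\mu\le Ca_Q .
\]
On $B_Q\cap\{\sA w\neq0\}$ we have $\zeta_1+\zeta_{-1}=|w-c|\ge2\ell\ge r/10$. Hence $\int r|\sA w|\,d\mu\le C\sum_Qa_Q$.

Next let $F:=(\ell p_Q,\zeta_s)$. For $x,y\in B_Q$, \eqref{eq:det} gives $|\zeta_s(x)-\zeta_s(y)|^2\le244\,\omega(F(x),F(y))$. Since $w-c=\zeta_1-\zeta_{-1}$ on $B_Q$, \eqref{eq:IMS} yields
\begin{equation}\label{eq:near}
\iint_{B_Q\times B_Q}|w(x)-w(y)|^2\,d\Pi\le Ca_Q .
\end{equation}
Finally, write $w-g=\theta r$ with $0\le\theta\le1$, and put $G:=r(\theta,\sqrt{2-\theta^2})$. Then $|G|=\sqrt2\,r$ and
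\[
\omega(G(x),G(y))\le Cr(x)r(y)|\theta(x)-\theta(y)|^2 .
\]
We always have $r(x)|\theta(x)-\theta(y)|\le|w(x)-w(y)|+3d$. So the right side is at most $C(|w(x)-w(y)|^2+d^2)$ for near pairs, and at most $Cd^2$ for the others. By \eqref{eq:IMS} and \eqref{eq:near}, $\sq(w-g)\le2\sq(r)+C\Gamma(E)+C\sum_Qa_Q$. This proves the lemma.
\end{proof}

\subsection{Passage to the process}\label{passage}
When $m$ is not $\alpha$-excessive, we need a Doob transform to control $\Gamma$. Call a Borel function $\rho:E\to(0,\infty)$ \emph{supermedian} if $P_\beta\rho\le\rho$ $m$-a.e.\ for each $\beta$. Given such a $\rho$ and $g\le h$ in $L^2$, we apply Subsection \ref{single} to the obstacles $g/\rho$, $h/\rho$ and to
\[
\mu:=\rho^2m,\qquad\sP(x,dy):=P_\beta(x,dy)\rho(y)/\rho(x),
\]
with $\sP(x,\cdot):=0$ on the null set where $P_\beta\rho>\rho$. Then
\[
\sA(u/\rho)=(A_\beta u)/\rho,\qquad\sq(u/\rho)=[u]_\beta^2 .
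\]
We write $\Gamma_\beta$ for $\Gamma$. The sets $B_Q,U_Q$ and the functions $\Phi_Q$ do not depend on $\beta$.

\begin{lemma}\label{gamma}
Suppose that one of the following holds.

{\upshape(a)} $\rho\in L^2$, $|g|\vee|h|\le\rho$, and $M:=[g]^*+[h]^*+[\rho]^*$.

{\upshape(b)} $\rho=1$, $m$ is $\alpha$-excessive, and $M:=[g]^*+[h]^*$.

\noindent Then $\limsup_{\beta\to\infty}\Gamma_\beta(E)+\sum_Q[\rho\Phi_Q]^2\le CM^2$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
In case (a), apply \eqref{eq:IMS} and \eqref{eq:det} to $(1,g/\rho)$ and $(1,h/\rho)$. This bounds the part of $\Gamma_\beta(E)$ over $E\times E$ by $4([g]_\beta^2+[h]_\beta^2+2[\rho]_\beta^2)$. The remaining part is at most $\Pi(E\times\{\partial\})=\sq(1)=[\rho]_\beta^2$. In case (b), expanding the squares and using $mP_\beta\le m$ gives $\Gamma_\beta(E)\le2([g]_\beta^2+[h]_\beta^2)$. The bound on the sum follows from Lemma \ref{partition}(2) and Fatou's lemma.
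\end{proof}

\begin{lemma}\label{Slemma}
Assume {\upshape(S)} and let $u\in\cF$.

$(1)$ Let $\rho$ be supermedian, and let $p$ be the equilibrium potential of $(B_1,B_0)$ for the above kernel $\sP$. If $u\ge\rho$ on $B_1$ and $u\le0$ on $B_0$, then $\sq(p)\le K^2[u]^2$.

$(2)$ For each $\varepsilon>0$ there is a supermedian $\rho\in L^2$ with $\rho\ge|u|$ and $[\rho]^*\le K^2[u]+\varepsilon$.
\end{lemma}

\begin{proof}
(1) For $f:=P_\beta(\rho p)$ we have $Af=\rho\,\sA p$, so $uAf\ge0$. By (S) and \eqref{eq:yosida},
\[
\sq(p)=\int_{B_1}\rho\,Af\,dm\le(Af,u)\le K\sq(p)^{1/2}[u].
\]

(2) Let $f_n$ solve $Af_n=n(|u|-f_n)^+$. By (S),
\[
[f_n]^2+n\|(|u|-f_n)^+\|^2=(Af_n,|u|)\le K[f_n][u].
\]
Thus $[f_n]\le K[u]$, and $f_n$ increases in $L^2$ to some $\rho_0\ge|u|$. Both $f_n$ and $AP_\beta f_n=P_\beta Af_n$ are non-negative. So (S) and \eqref{eq:yosida} give $[f_n]_\beta^2\le K[f_n]_\beta[f_n]$. Letting $n\to\infty$, we get $A_\beta\rho_0\ge0$ and $[\rho_0]_\beta\le K^2[u]$. Now add to $\rho_0$ a small positive multiple of $R_\alpha k$, where $k\in L^2$ is strictly positive, and take a finite and strictly positive version.
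\end{proof}

\begin{proposition}\label{apriori}
Assume {\upshape(S)}, or assume that $m$ is $\alpha$-excessive and {\upshape(iv)} holds. Let $g\le h$ be in $L^2$, and let $w_\beta\in L^2$ solve $w_\beta=g\vee(P_\beta w_\beta\wedge h)$. Then
\[
\limsup_{\beta\to\infty}\bigl([w_\beta]_\beta^2+\|(h-g)A_\beta w_\beta\|_1\bigr)\le C([g]^*+[h]^*)^2,
\]
where $C$ depends only on $K$ or $\Lambda$, respectively.
\end{proposition}

\begin{proof}
We may assume $[g]^*+[h]^*=1$. Under (S), take $\rho$ from Lemma \ref{Slemma}(2) with $u=|g|+|h|$ and $\varepsilon=1$, and put $\Lambda:=K^2$. In the other case take $\rho=1$. By Lemma \ref{Slemma}(1) or by (iv), applied to $2\rho\Phi_Q/\ell$, we have $\ell^2\sq(p_Q)\le4\Lambda[\rho\Phi_Q]^2$ for all $Q$ and $\beta$. The assertion follows from Lemma \ref{sum} with $w=w_\beta/\rho$ and from Lemma \ref{gamma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
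Clearly (iii) implies (ii). Since \eqref{eq:delta} extends to $\phi\in\cF$, (ii) implies (i) with $K=1\vee(K_\delta/(1-\delta))$. Lemma \ref{Slemma}(1) with $\rho=1$ shows that (i) implies (iv). It remains to deduce (iii) and the final assertions from the conclusion of Proposition \ref{apriori}.

Let $f\in D(A)$, $[\phi]^*<\infty$, $u:=f+\phi$ and $\delta\in(0,1)$. We use the obstacles $g:=u-\delta|\phi|$ and $h:=u+\delta|\phi|$. Then $|w_\beta-f-\phi|\le\delta|\phi|$ and $|w_\beta-f|\le2|\phi|=(h-g)/\delta$. Therefore
\begin{align*}
[w_\beta-f]_\beta^2&=(A_\beta w_\beta,w_\beta-f)-(A_\beta f,w_\beta-f)\\
&\le\delta^{-1}\|(h-g)A_\beta w_\beta\|_1-(Af,\phi)+\delta\|\phi Af\|_1+2\|A_\beta f-Af\|\,\|\phi\|.
\end{align*}
Since $\frac12[f]_\beta^2\le[w_\beta]_\beta^2+[w_\beta-f]_\beta^2$, letting $\beta\to\infty$ gives
\begin{equation}\label{eq:master}
\tfrac12[f]^2+(Af,\phi)\le\delta\|\phi Af\|_1+C_1\bigl(\delta^{-1}([u]^*)^2+\delta([\phi]^*)^2\bigr),
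\end{equation}
where $C_1\ge1$ does not depend on $\delta$. Applying this to $\pm\phi\in D(A)$ with $[f]=[\phi]=1$, and using homogeneity, we obtain (iii) with $K_\delta=5C_1/\delta$.

Next take $\delta=1/(8C_1)$ in \eqref{eq:master}. Since $([\phi]^*)^2\le2([u]^*)^2+2[f]^2$ and $(Af,\phi)=\|\phi Af\|_1-2\|(\phi Af)^-\|_1$, we get \eqref{eq:quasi} with $[u]^*$ in place of $[u]$. For $f=P_\beta u$ we have $(u-f)Af=\beta(u-f)^2$. So this inequality and \eqref{eq:yosida} give
\begin{equation}\label{eq:sup}
\sup_\beta\,[u]_\beta\le C[u]^* .
\end{equation}
The left side is lower semicontinuous on $L^2$. Hence $\{u:[u]^*<\infty\}$ is a Banach space with norm $[\,\cdot\,]^*$, continuously embedded in $L^2$. Let $\mathcal H$ be the closure of $D(A)$ in it. This is a Hilbert space, because $([f]^*)^2=(Af,f)$ on $D(A)$. By \eqref{eq:sup} and \eqref{eq:yosida}, the convergences $[u]_\beta\to[u]^*$ and $[P_\beta u-u]^*\to0$ extend from $D(A)$ to $\mathcal H$.

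If $u\in\cF$, then by \eqref{eq:yosida} $P_\beta u$ is bounded in $\mathcal H$ along some sequence $\beta\to\infty$, and it converges to $u$ in $L^2$. Thus $u\in\mathcal H$. So $\cF=\mathcal H$ and $[u]=[u]^*$ on $\cF$, which completes the proof.
\end{proof}

\section{Proof of Theorem 1.2}\label{sec3}
We assume (S) in the first two subsections.

\subsection{The variational inequality}
By \eqref{eq:delta} with $\delta=1/2$,
\begin{equation}\label{eq:neg}
\|\phi Af\|_1\le C[f][\phi]+4\|(\phi Af)^-\|_1,\qquad f\in D(A),\ \phi\in\cF.
\end{equation}
The next lemma shows that the sign condition is almost preserved when $A$ is replaced by $A_\beta$.

\begin{lemma}\label{sign}
If $f\in D(A)$, $\phi\in\cF$ and $\phi Af\ge0$, then
\[
\|(\phi A_\beta f)^-\|_1\le C[P_\beta f-f][\phi].
\]
\end{lemma}

\begin{proof}
Put $y:=P_\beta f-f\in D(A)$. Then $A_\beta f=-\beta y$ and $Ay=-\beta y-Af$. On $\{\phi>0\}$ we have $Af\ge0$, so \eqref{eq:kato} gives there
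\[
A(-P_\gamma y^+)=-A_\gamma y^+\ge\beta y^+-|A_\gamma y-Ay| .
\]
Apply \eqref{eq:neg} to $-P_\gamma y^+$ and $\phi^+$, and let $\gamma\to\infty$. Since $\|A_\gamma y-Ay\|\to0$, we get $\beta(\phi^+,y^+)\le C[y][\phi]$. Replacing $(f,\phi)$ by $(-f,-\phi)$ gives the same bound for $\beta(\phi^-,y^-)$. Finally, $(\phi A_\beta f)^-=\beta(\phi^+y^++\phi^-y^-)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,$(1)$]
Let $u\in\cK$. The solution $f=f_{n,k}$ of \eqref{eq:pen} satisfies
\[
(u-f)Af\ge n((g-f)^+)^2+k((f-h)^+)^2\ge0 .
\]
Hence, by \eqref{eq:quasi},
\[
[f_{n,k}]^2+n\|(g-f_{n,k})^+\|^2+k\|(f_{n,k}-h)^+\|^2\le C[u]^2 .
\]
By monotonicity, $v:=\lim_n\lim_kf_{n,k}$ exists in $L^2$. Choose $k_n\ge n$ such that $f_n:=f_{n,k_n}\to v$ in $L^2$. The last estimate and weak compactness give $v\in\cK$ and \eqref{eq:bound}.

We claim that $f_n\to v$ in $\cF$. Let $f\in D(A)$. Since $v\in\cK$,
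\[
(v-f_n)A(f_n-f)\ge-|v-f_n||Af|,
\]
and the right side tends to $0$ in $L^1$. Applying \eqref{eq:quasi} to $f_n-f$ and $v-f$ gives $\limsup_n[f_n-f]\le C[v-f]$. Since $D(A)$ is dense in $\cF$, the claim follows.

Put $\phi:=u-v$. Apply Lemma \ref{sign} to $f_n$ and $u-f_n$, and let $n\to\infty$. We obtain
\begin{equation}\label{eq:negv}
\|(\phi A_\beta v)^-\|_1\le C[P_\beta v-v][\phi]\longrightarrow0\qquad(\beta\to\infty).
\end{equation}
By \eqref{eq:neg} with $f=P_\beta v$, the number $M:=\limsup_\beta\|\phi A_\beta v\|_1$ is finite. Now \eqref{eq:delta} with $f=P_\beta v-P_\gamma v$ gives
\[
\limsup_{\beta,\gamma\to\infty}|(A_\beta v,\phi)-(A_\gamma v,\phi)|\le2\delta M
\]
for every $\delta\in(0,1)$. Thus $\cE_\alpha(v,\phi)$ exists, and it is non-negative by \eqref{eq:negv}. If $v'$ is another solution, adding $\cE_\alpha(v,v'-v)\ge0$ and $\cE_\alpha(v',v-v')\ge0$ gives $[v-v']=0$.
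\end{proof}

\subsection{The game}
We recall two facts. First, an $\alpha$-excessive function $\rho$ is a.s.\ right continuous along the paths, and $Y^\rho$ is a $\mathbb P_x$-supermartingale if $\rho(x)<\infty$ \cite[Section II.2]{BG}. Second, the left limits of a Hunt process a.s.\ do not enter a Borel set before the process does \cite[Theorem A.2.3]{FOT}. Consequently, for Borel $\alpha$-excessive $\rho$, each of the sets $\{\rho=\infty\}$ and $\{\rho>0\}$ is properly exceptional as soon as it is $m$-null.

\begin{lemma}\label{version}
$(1)$ Let $u_1,u_2$ be Borel functions that are $\mathbb P_x$-a.s.\ right continuous along the paths for q.e.\ $x$. If $u_1\le u_2$ $m$-a.e., then $u_1\le u_2$ q.e.

$(2)$ Each $f\in D(A)$ has an $X$-regular version $\tilde f$, and $\tilde f=R_\alpha k$ q.e.\ for any Borel version $k$ of $Af$.

$(3)$ Let $v\in\cF$, $f_n\in D(A)$ and $[f_n-v]\le4^{-n}$. Then $v$ has an $X$-regular version $\tilde v$, and there is an $\alpha$-excessive $\rho$, finite q.e., such that $|\tilde f_n-\tilde v|\le2^{-n}\rho$ q.e.\ for all $n$.
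\end{lemma}

\begin{proof}
(1) The function $R_\alpha\one_{\{u_1>u_2\}}$ vanishes $m$-a.e., hence q.e. So, for q.e.\ $x$, we have a.s.\ $u_1(X_t)\le u_2(X_t)$ for almost all $t$. Let $t\downarrow0$.

(2) Put $\tilde f:=R_\alpha k$ on $\{R_\alpha|k|<\infty\}$ and $\tilde f:=0$ elsewhere. For $x$ in this set, $Y^{\tilde f}$ is right continuous and
\begin{equation}\label{eq:dynkin}
Y^{\tilde f}_\tau=\bE_x\Bigl[\int_\tau^\infty e^{-\alpha t}k(X_t)\,dt\Bigm|\cM_\tau\Bigr].
\end{equation}
This gives uniform integrability. If $\tau_n\uparrow\tau$, martingale convergence gives $Y^{\tilde f}_{\tau_n}\to\bE_x[Y^{\tilde f}_\tau\mid\bigvee_n\cM_{\tau_n}]$. The limit equals $Y^{\tilde f}_\tau$, since $X_\tau=\lim_nX_{\tau_n}$ a.s.\ on $\{\tau<\infty\}$. By (1), $\tilde f$ is q.e.\ independent of the choice of $k$.

(3) By Lemma \ref{Slemma}(2), there are supermedian functions $\rho_n\ge|f_{n+1}-f_n|$ with $\|\rho_n\|\le C4^{-n}$. Each has an $\alpha$-excessive version, namely the excessive regularization of $\liminf_jR_\alpha(A_j\rho_n)$, taken with non-negative Borel versions of $A_j\rho_n$. For this version, $\rho_n\ge|\tilde f_{n+1}-\tilde f_n|$ q.e.\ by (1). The function $\rho:=\sum_n2^n\rho_n$ is $\alpha$-excessive and lies in $L^2$. Hence $\tilde f_n$ converges q.e.\ to a Borel version $\tilde v$ of $v$, with the stated bound. For q.e.\ $x$, the supermartingale $Y^\rho$ has a.s.\ bounded paths and $\bE_xY^\rho_\tau\le\rho(x)$. Thus $Y^{\tilde f_n}\to Y^{\tilde v}$ uniformly in $t$ a.s., and $\sup_\tau\bE_x|Y^{\tilde f_n}_\tau-Y^{\tilde v}_\tau|\to0$. So $\tilde v$ is $X$-regular.
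\end{proof}

In the setting of \cite{OU}, the functions $R_\alpha k$ are quasi-continuous, and a sequence of quasi-continuous functions converging in $\cF$ has a subsequence converging q.e.\ to the quasi-continuous version of its limit \cite[Theorem 2.2.5]{O}. So there $\tilde v$ is the quasi-continuous version of $v$.

\begin{proof}[Proof of Theorem \ref{main}\,$(2)$]
The first assertion follows from Lemma \ref{version}(3) and the density of $D(A)$. Take the functions $f_n$ from the proof of (1), and pass to a subsequence with $[f_n-v]\le4^{-n}$. Let $\rho$ be as in Lemma \ref{version}(3). By \eqref{eq:pen}, $Af_n$ has a Borel version which is non-positive on $\{\tilde f_n\ge g\}$ and non-negative on $\{\tilde f_n\le h\}$. Also $g\le\tilde v\le h$ q.e.\ by Lemma \ref{version}(1). Let $N$ be the union of the countably many properly exceptional sets involved, and let $x\notin N$. Define
\[
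\sigma_j:=\inf\{t\ge0:(\tilde v-g)(X_t)\le2^{-j}\rho(X_t)\}.
\]
If $n\ge j$ and $t<\sigma_j$, then $\tilde f_n(X_t)>g(X_t)$. So \eqref{eq:dynkin} gives $\tilde f_n(x)\le\bE_xY^{\tilde f_n}_{\tau\wedge\sigma_j}$ for every stopping time $\tau$. Letting $n\to\infty$, we get
\begin{equation}\label{eq:sub}
\tilde v(x)\le\bE_xY^{\tilde v}_{\tau\wedge\sigma_j}.
\end{equation}
The times $\sigma_j$ increase to some $\sigma_\infty\le\hat\sigma$. By right continuity, $0\le Y^{\tilde v-g}_{\sigma_j}\le2^{-j}\sup_tY^\rho_t$. By $X$-regularity, $Y^{\tilde v-g}_{\sigma_\infty}=0$, and therefore $\sigma_\infty=\hat\sigma$ a.s. Letting $j\to\infty$ in \eqref{eq:sub} and using $\tilde v\le h$, we obtain
\[
\tilde v(x)\le\bE_xY^{\tilde v}_{\tau\wedge\hat\sigma}\le J_x(\tau,\hat\sigma).
\]
The same argument with $h-\tilde v$ in place of $\tilde v-g$ gives $\tilde v(x)\ge\bE_xY^{\tilde v}_{\hat\tau\wedge\sigma}\ge J_x(\hat\tau,\sigma)$. These two inequalities prove \eqref{eq:saddle}.
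\end{proof}

\subsection{Necessity of the restricted sector condition}
We use Lemma \ref{cacc} again, now with solutions of the variational inequality as cut-off functions.

\begin{proof}[Proof of Theorem \ref{main}\,$(3)$]
Taking both obstacles equal to $u\in\cF$ shows that $[u]=[u]^*$. Hence $\cF$ is a vector lattice. Let $f\in D(A)$ and $\phi\in\cF$ satisfy $\phi Af\ge0$ and $[f]=[\phi]=1$. By homogeneity, it suffices to bound $(Af,\phi)$. Put $g:=f-\phi^-$ and $h:=f+\phi^+$. Then $h-g=|\phi|$, and $f$ equals $g$ or $h$ at each point. Moreover, $Af\le0$ on $\{f>g\}$ and $Af\ge0$ on $\{f<h\}$.

Let $\rho_0$ solve \eqref{eq:VI} for the obstacles $|g|+|h|$ and $+\infty$. Put $y:=P_\gamma\rho_0-\rho_0$. The test function $\rho_0+y^+$ gives $\cE_\alpha(\rho_0,y^+)\ge0$. So, by \eqref{eq:kato},
\[
0\le[y^+]^2\le(AP_\gamma\rho_0,y^+)-\cE_\alpha(\rho_0,y^+)\le-\gamma\|y^+\|^2 .
\]
Thus $P_\gamma\rho_0\le\rho_0$ for all $\gamma$. Adding a small positive multiple of $R_\alpha k$ with $0<k\in L^2$, and using \eqref{eq:bound}, we get a supermedian $\rho\ge|g|+|h|$ with $[\rho]\le C$. We use the notation of Subsection \ref{passage} for these $\rho,g,h$.

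Let $v_Q$ solve \eqref{eq:VI} for the lower obstacle $\rho\one_{B_Q}$ and the upper obstacle equal to $+\infty$ on $U_Q$ and $0$ elsewhere. The function $2\rho\Phi_Q/\ell$ lies between these obstacles, and it belongs to $\cF$ by Lemma \ref{gamma}. Hence $\ell[v_Q]\le C[\rho\Phi_Q]$. By \eqref{eq:kato}, $A_\beta\rho\ge0$, and \eqref{eq:VI} with the test function $v_Q\wedge\rho$,
\[
[(v_Q-\rho)^+]^2\le\cE_\alpha(v_Q,(v_Q-\rho)^+)\le0 .
\]
So $p:=v_Q/\rho$ satisfies $\one_{B_Q}\le p\le\one_{U_Q}$.

Apply Lemma \ref{cacc} with this $p$ and $w=f/\rho$. The functions $\zeta_s$ do not depend on $\beta$. We have $\rho\zeta_s\in\cF$, since it is obtained from $f,\rho,v_Q$ by linear and lattice operations. As $0\le\rho\zeta_s\le22\ell v_Q$, the function $v_Q+(22\ell v_Q-\rho\zeta_s)$ is a test function for $v_Q$. This gives $\cE_\alpha(v_Q,\rho\zeta_s)\le22\ell[v_Q]^2$. Letting $\beta\to\infty$ in \eqref{eq:cacc}, we obtain
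\[
\int\rho\zeta_s|Af|\,dm\le C[\rho\Phi_Q]^2+\liminf_{\beta\to\infty}\Gamma_\beta(U_Q).
\]
On $B_Q$ we have $\rho(\zeta_1+\zeta_{-1})\ge2\ell\rho\ge|\phi|/10$. Sum over $s$ and $Q$. Lemma \ref{partition}(1), Fatou's lemma and Lemma \ref{gamma} give $(Af,\phi)\le C$.
\end{proof}

\section{Examples}\label{sec4}
\subsection{A diffusion without the sector condition}
Let $\bT:=\mathbb R/2\pi\mathbb Z$. All tori carry the normalized Haar measure $m$.

\begin{proposition}\label{torus}
There is a Feller diffusion on $\bT^{\mathbb N}$ with invariant measure $m$ such that, for every $\alpha>0$, condition {\upshape(S)} holds, while $(Au,z)/([u][z])$ is unbounded over the smooth cylinder functions $u,z$ supported in any given non-empty open set.
\end{proposition}

Thus Theorem \ref{main} applies to this process, although it is not associated with any lower bounded semi-Dirichlet form on $L^2(\bT^{\mathbb N};m)$.

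The construction uses the numbers $\kappa_{ij}:=\sin(\pi(j-i)/2)/(j-i)$ for $i<j$. By Hilbert's inequality, for every $k$,
\begin{equation}\label{eq:hilbert}
\sum_{i\le k<j}|\kappa_{ij}a_ib_j|\le\pi|a||b| .
\end{equation}
On the other hand, the skew-symmetric $n\times n$ matrix with these entries has norm of order $\log n$. This is the classical unboundedness of triangular truncation; see \cite{KP}. We let the coordinates move at very different speeds, so that (S) involves only the corners \eqref{eq:hilbert}.

On $\bT^d$, with weights $\lambda_i\ge1$, put $D_i:=\lambda_i\partial_i$, $\nabla:=(D_i)_{i\le d}$ and $\Delta:=\sum_iD_i^2$. Give $H^1(\bT^d)$ the inner product $\langle u,z\rangle:=\int(\nabla u\cdot\nabla z+\alpha uz)\,dm$. We denote its norm by $[\,\cdot\,]$, since it is the energy norm of the processes below. With $\theta_{ij}:=\cos x_i\cos x_j$ and $n\le d$, define
\[
\cB_{ij}(u,z):=\int\theta_{ij}(D_iu\,D_jz-D_ju\,D_iz)\,dm,\qquad\cB^n:=\sum_{1\le i<j\le n}\kappa_{ij}\cB_{ij}.
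\]
These forms are skew-symmetric, and integration by parts gives
\begin{equation}\label{eq:drift}
\cB_{ij}(u,z)=\int z\,(D_i\theta_{ij}\,D_ju-D_j\theta_{ij}\,D_iu)\,dm .
\end{equation}
So $\cB^n(u,z)=\int z\,b^n\cdot\nabla u\,dm$ for a smooth divergence-free field $b^n$.

\begin{lemma}\label{block}
There is an absolute constant $C$, and for each $n$ a number $M=M(n)\geq2$, with the following property. Let $d\ge n$ and $\lambda_i=M^{4i}$ for $i\le n$, the other weights being arbitrary. If $u,z\in H^1(\bT^d)$ and $\langle u,\psi z\rangle=0$ for all smooth $\psi$, then $|\cB^n(u,z)|\le C[u][z]$.
\end{lemma}

\begin{proof}
Let $[u]=[z]=1$ and $W_t:=e^{t\Delta}$. We write $o(1)$ for quantities bounded by a function of $n$ and $M$ alone which tends to $0$ as $M\to\infty$.

We first show that, for all $l$ and $s>0$,
\begin{equation}\label{eq:divcurl}
\|z\,D_l(u-W_su)\|_1\le8\sqrt s .
\end{equation}
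Put $F_l:=zD_lu$. In the sense of distributions, the hypothesis says that $\sum_kD_kF_k=\nabla u\cdot\nabla z+\alpha uz$. Also $D_kF_l-D_lF_k=D_lu\,D_kz-D_lz\,D_ku$. Hence $\Delta F_l=\sum_kD_kV_k$ for a vector field $V$ with $\||V|\|_1\le3$. Since $|\nabla W_t\psi|\le t^{-1/2}\|\psi\|_\infty$, duality gives
\[
\|F_l-W_sF_l\|_1\le3\int_0^st^{-1/2}\,dt=6\sqrt s .
\]
By the Cauchy--Schwarz inequality,
\[
\|W_s(zD_lu)-zW_sD_lu\|_1\le\bigl(2(z-W_sz,z)\bigr)^{1/2}\|D_lu\|\le\sqrt{2s}.
\]
These two estimates prove \eqref{eq:divcurl}.

Next we choose smoothing times. Put $W_{t,i}:=W_te^{tD_i^2}$ and $r_i(t):=t^{-1/2}\bigl|(I-W_{t,i})|z|\bigr|$. The one-dimensional heat kernel satisfies $|\gamma_t'|\le Ct^{-1/2}\gamma_{2t}$, so
\begin{equation}\label{eq:grad}
|D_iW_tz|\le Ct^{-1/2}W_{t,i}|z|\le Ct^{-1/2}|z|+Cr_i(t).
\end{equation}
On a Fourier mode where $-\Delta$ has eigenvalue $a$, we have $0\le I-W_{t,i}\le1\wedge2ta$. Therefore $\int_0^\infty\|r_i(t)\|^2\,dt/t\le4\|\nabla|z|\|^2\le4$. So for each $j\le n$ there is $t_j$ with
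\[
M\lambda_j\le t_j^{-1/2}\le M^3\lambda_j,\qquad\sum_{i\le n}\|r_i(t_j)\|^2\le n/\log M .
\]
Put $u_j:=W_{t_j}u$, $z_j:=W_{t_j}z$, $\nabla':=(D_i)_{i\le n}$ and $Z_j:=|\nabla'z_j|$. For $j<k\le n$ we have $t_k/t_j\le M^{-4}$ and $t_j\lambda_k^2\ge M^2$. Thus \eqref{eq:divcurl}, \eqref{eq:grad} and Fourier expansion give
\begin{equation}\label{eq:sep}
\int Z_j\,|\nabla'(u-u_k)|\,dm=o(1),\qquad\|D_ku_j\|\le e^{-M^2}\qquad(j<k\le n).
\end{equation}

Since $\|u-u_j\|,\|z-z_j\|\le\sqrt{t_j}$, formula \eqref{eq:drift} and skew-symmetry give $|\cB_{ij}(u,z)-\cB_{ij}(u_j,z_j)|\le4\lambda_j\sqrt{t_j}\le4/M$ for $i<j$. Hence
\[
\cB^n(u,z)=\int\sum_{j\le n}I_j\,dm+o(1),\qquad I_j:=\sum_{i<j}\kappa_{ij}\theta_{ij}(D_iu_j\,D_jz_j-D_ju_j\,D_iz_j).
\]
Put $U:=\max_j|\nabla'u_j|$ and $Z:=\max_jZ_j$. The maximal theorem for symmetric Markov semigroups \cite[Chapter III]{St} states that $\|\sup_tW_t|F|\|\le C\|F\|$ with an absolute constant. So $\|U\|,\|Z\|\le C$. By \eqref{eq:hilbert}, $|I_j|\le2\pi UZ_j$.

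Let $\nu(x):=\min\{j:Z_j(x)\ge Z(x)/n\}$. Then $\sum_{j\le\nu+1}|I_j|\le6\pi UZ$. It remains to treat $\sum_{j>k}I_j$ on each set $\{\nu+1=k\}$ with $k<n$. There $Z\le nZ_{k-1}$. By the first estimate in \eqref{eq:sep}, we may replace $u_j$ by $u_k$ in $I_j$, with an error $o(1)$ in $L^1$. By the second, we may then drop all terms containing $D_lu_k$ with $l>k$. What is left satisfies, by \eqref{eq:hilbert},
\[
\Bigl|\sum_{i\le k<j\le n}\kappa_{ij}\theta_{ij}\,D_iu_k\,D_jz_j\Bigr|\le\pi U\Bigl(\sum_{j\le n}|D_jz_j|^2\Bigr)^{1/2}.
\]
Since $\sum_j\|D_jz_j\|^2\le\|\nabla z\|^2\le1$, we conclude that $|\cB^n(u,z)|\le C+o(1)$. Now take $M$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{torus}]
Let $n_k:=2^{4^k}$ for $k\ge1$. On $\bT^{n_k}$, with the weights of Lemma \ref{block}, take the diffusion generated by $\Delta-2^{-k}b^{n_k}\cdot\nabla$. Let $X$ be the product of these diffusions, run independently. It is a Feller diffusion on $\prod_k\bT^{n_k}=\bT^{\mathbb N}$ with invariant measure $m$, so \eqref{eq:standing} holds with $\alpha_0=0$. The smooth cylinder functions are dense and invariant under the semigroup, hence they form a core for $A$.

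We check (iv), with an absolute constant, for the product of finitely many of the factors. Its form is $\cE_\alpha=\langle\cdot,\cdot\rangle+\cB$, where $\cB$ is a finite sum of the forms $2^{-k}\cB^{n_k}$, each acting in its own coordinates. This form is continuous and coercive on $H^1$. Suppose that
\[
\mathcal C:=\{u\in H^1:u\ge1\text{ on }B_1,\ u\le0\text{ on }B_0\}\ne\emptyset.
\]
By Stampacchia's theorem there is $\hat p\in\mathcal C$ with $\cE_\alpha(u-\hat p,\hat p)\ge0$ for all $u\in\mathcal C$. For $u=0\vee(\hat p\wedge1)$, at almost every point one of $\nabla u$ and $\nabla(u-\hat p)$ vanishes. Hence
\[
[u-\hat p]^2\le\cE_\alpha(u-\hat p,u)=\alpha(u-\hat p,u)\le0 .
\]
So $\hat p=1$ on $B_1$ and $\hat p=0$ on $B_0$. The function $f:=P_\beta p_\beta$ takes values in $[0,1]$, so $2\hat p-f\in\mathcal C$. Therefore $[p_\beta]_\beta^2=(Af,\hat p)\le[\hat p]^2$ for all $\beta$.

Let $H_0$ consist of the functions in $H^1$ vanishing a.e.\ on $B_0\cup B_1$. Write $\hat p=u_0+z$ with $z\in H_0$ and $u_0\perp H_0$. Then $0=\cE_\alpha(z,\hat p)=[z]^2+\cB(z,u_0)$. Lemma \ref{block}, applied to each block, gives $[z]\le C[u_0]$. For $u\in\mathcal C$ we have $0\vee(u\wedge1)\in u_0+H_0$, so $[u_0]\le[u]$. Thus $\mathrm{Cap}(B_1,B_0)\le[\hat p]^2\le C[u]^2$.

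By Theorem \ref{thm1}, \eqref{eq:delta} holds with $\delta=1/2$ and one constant for all smooth cylinder functions. Both sides are continuous in the graph norm of $A$. So \eqref{eq:delta} holds for $X$, and $X$ satisfies (S).

Finally, in the coordinates of the $k$-th block, with $n=n_k$, put
\[
u:=\sum_{i\le n}\lambda_i^{-1}\cos(\pi i/2)\sin x_i,\qquad z:=\sum_{i\le n}\lambda_i^{-1}\sin(\pi i/2)\sin x_i .
\]
Then, with an absolute constant $c>0$,
\[
\cB^n(u,z)=\frac14\sum_{i<j\le n}\frac{\sin^2(\pi(j-i)/2)}{j-i}\ge c\,n\log n .
\]
Let $\chi\ne0$ be a smooth cylinder function supported in the given open set. For large $k$ it does not depend on the $k$-th block. Then $[\chi u]^2,[\chi z]^2\le C_{\chi,\alpha}\,n$, while
\[
(A(\chi u),\chi z)=\langle\chi u,\chi z\rangle+2^{-k}\|\chi\|^2\cB^n(u,z).
\]
Since $2^{-k}\log n_k\to\infty$, the ratio in the proposition is unbounded.
\end{proof}

\subsection{L\'evy processes}
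Let $X$ be a L\'evy process on $\mathbb R^d$ with characteristic exponent $\Psi$, and let $m$ be Lebesgue measure. Suppose that (S) holds. Taking $\phi=Af$ with $f\in D(A^2)$ gives $\|Af\|^2\le K[f][Af]$. Let $f$ be real with $\|f\|=1$, and let the support of its Fourier transform shrink to $\{\xi,-\xi\}$. We obtain
\[
|\alpha+\Psi(\xi)|\le K(\alpha+\operatorname{Re}\Psi(\xi)),\qquad\xi\in\mathbb R^d,
\]
which is the sector condition. By Theorem \ref{main}(3), the conclusions of Theorem \ref{main}(1) therefore hold for a L\'evy process exactly when it satisfies the sector condition. For example, they fail for $\Psi(\xi)=|\xi|^s+i\,b\cdot\xi$ with $0<s<1$ and $b\neq0$.

\end{document}
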